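\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\vv}[1]{\vec{\mathbf{#1}}}
\newcommand{\vx}{\vv{x}}
\newcommand{\vy}{\vv{y}}
\newcommand{\vz}{\vv{z}}
\newcommand{\vX}{\vv{X}}
\newcommand{\vphi}{\vec{\phi}}
\newcommand{\Off}{\operatorname{Off}}
\newcommand{\clip}[1]{\|#1\|_{\mathrm{clip}}}

\title{Off-Target Error in ATLAS: The Limits of Memory Retention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ATLAS is a universal function approximator, built from splines and $M$ pairs of exponentials, that is designed to resist catastrophic forgetting. Its authors estimated that a local update of width $\delta$ in $n$ variables causes an off-target error of $\delta-\delta^{n}$. This paper determines how far that error can be reduced, over all initial parameters, when single points are learned by gradient flow and $\delta$ is the knot spacing. With one learning rate for all parameters, the best error of one update is of order $\delta/M$. If the additive part of the model may be frozen, the best worst-case error after $T$ updates is $(\delta^{n/T}/M)^{\Theta(1)}$, for $T$ between a constant and a constant fraction of $\min(n,1/\delta)$. One pair of exponentials can thus make the error exponentially small in the dimension, but no initialisation keeps this advantage beyond about $n$ updates. The uniform error cannot be rescued at all: two updates cause an error almost as large as the update itself, unless $M$ is exponential in $n$. All lower bounds hold for the exact non-linear dynamics and for parameters of any size.
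\end{abstract}

\section{Introduction}

A model that is corrected at one input usually changes at other inputs as well. When these changes destroy earlier knowledge, the effect is known as catastrophic forgetting~\citep{mccloskey}. It resembles correcting one entry of a handwritten table and smudging the whole row and column.

ATLAS~\citep{atlas} was designed to keep such changes predictable. Its parameter gradients are orthogonal at inputs that are far apart in every coordinate, so an update affects only a cross-shaped region. Van Deventer and Bosman estimated the mean absolute error outside an updated region of width $\delta$ to be $\delta-\delta^{n}$. The estimate assumes that every coordinate contributes equally, and its validity was left open.

There is reason to hope for a much smaller error. An exponential of a sum is a product, and a product of single-variable bumps can be concentrated at the centre of the cross. ATLAS also lets new exponentials be added in cancelling pairs, so their size and shape can be chosen without disturbing what has been learned. The question is how much memory retention this freedom can buy.

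This paper gives three answers, each with a lower bound and a construction.
\begin{enumerate}
\item With equal learning rates, the estimate improves to order $\delta/M$ and no further (Theorem~\ref{thm:one}).
\item If the learning rate of the additive part is also free, the best worst-case error $\mathcal{E}$ after $T$ updates obeys
\[
\log\frac{1}{\mathcal{E}}=\Theta\Big(\frac{n}{T}\log\frac1\delta+\log M\Big)
\]
in the range given in Corollary~\ref{cor:law}. This is the main result.
\item Two updates cause a full-size error at some input, unless $M$ is exponential in $n$ (Theorem~\ref{thm:two}).
\end{enumerate}

\section{Relevant Studies}

The closest lower bound is in the sequel to ATLAS~\citep{distal}. It shows that a model needs exponentially many parameters if its gradients are non-zero, and exactly orthogonal at inputs that are far apart in the maximum norm. That dimension count does not say how large the interference must be, so it allows a small model to have negligible but non-zero off-target error. The same study conjectures that models of polynomial size cannot learn continually without augmented data or training. Theorem~\ref{thm:two} proves a form of this conjecture for ATLAS and the uniform error. Theorem~\ref{thm:upper} shows that the mean absolute error behaves very differently over short sequences.

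For the related Kolmogorov--Arnold networks, Rahman et al.~\citep{rahman} bound forgetting by the overlap of spline supports, and Cheon~\citep{cheon} bounds it with a cross-task tangent kernel. These are upper bounds. Forgetting with fixed features has been analysed through kernel overlap~\citep{doan} and through sequences of projections~\citep{evron}. Both constructions below use the standard norm identity for such projections.

Mirzadeh et al.~\citep{mirzadeh} observe that wide networks forget less. Graldi et al.~\citep{graldi} use experiments and mean-field theory to argue that an intermediate amount of feature learning is best for continual learning. The construction in Theorem~\ref{thm:upper} is consistent with this, since its initial scale is small but tuned to $T$.

Two known mechanisms guide the proofs. A large initialisation linearises training~\citep{chizat}, and a small one makes the components of a tensor factorisation grow one at a time~\citep{razin,yarotsky}. The difficulty in a lower bound is that the initialisation may be large at some inputs, arbitrarily small at others, and different for every unit. We know of no earlier bound on off-target error for these models that is optimal over all initialisations.

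\section{Notation}

Vectors carry arrows, logarithms are natural unless a base is shown, and $|W|$ is the volume of a set $W$. The domain is $[0,1]^{n}$. For a function $D$ on it, put $\|D\|_{1}=\int|D|$ and $\clip{D}=\int\min(|D|,1)$.

The trainable splines of ATLAS have $m=2^{r+2}-3$ knot intervals of length $\delta=1/m$. We assume $r\ge1$. The uniform cubic B-splines $S_{1},\dots,S_{m+3}$ are non-negative, sum to one on $[0,1]$, and have integrals at most $\delta$. The function $S_i$ is positive exactly on $((i-4)\delta,i\delta)$. Define
\[
\kappa(a,b)=\sum_{i}S_{i}(a)S_{i}(b),\qquad
\vphi(\vx)=\big(S_{i}(x_{j})\big)_{i,j},\qquad
\alpha(\vx,\vz)=\frac{\langle\vphi(\vx),\vphi(\vz)\rangle}{\|\vphi(\vx)\|^{2}}
=\frac{\sum_{j}\kappa(x_{j},z_{j})}{\sum_{j}\kappa(x_{j},x_{j})}.
\]
Let $\nu(\vx,\vz)$ be the fraction of coordinates $j$ for which $x_{j}$ and $z_{j}$ lie in the same knot interval.

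\begin{lemma}\label{lem:spline}
One has $0\le\kappa\le2/3$ and $\kappa(a,a)\ge1/4$. If $a$ and $b$ share a knot interval, then $\kappa(a,b)\ge5/36$. If the indices of their intervals differ by at least four, then $\kappa(a,b)=0$. In particular $n/4\le\|\vphi\|^{2}\le2n/3$ and $\nu/5\le\alpha\le 8/3$.
\end{lemma}

\begin{proof}
Four consecutive basis functions are active on each interval, and they sum to one. The outer two sum to at most $1/6$. The middle two lie in $[1/6,2/3]$ and sum to at least $5/6$. All claims follow, with Cauchy--Schwarz for $\kappa(a,a)$.
\end{proof}

\begin{definition}[Model]
A model with $M\ge1$ pairs has the form
\[
A=B+F+\sum_{k=1}^{2M}s_{k}E_{k},\qquad
F(\vx)=\sum_{j=1}^{n}f_{j}(x_{j}),\qquad
E_{k}(\vx)=\exp\Big(\sum_{j=1}^{n}g_{k,j}(x_{j})\Big).
\]
There are $M$ positive units, with $s_{k}=1$, and $M$ negative units, with $s_{k}=-1$. Each $f_{j}$ and $g_{k,j}$ is a fixed continuous function plus a combination of the $S_{i}$ with its own trainable coefficients. The function $B$ is fixed and continuous.
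\end{definition}

ATLAS is the case $B=0$, with its factors $k^{-2}$ and its lower-density splines placed in the fixed parts. The term $B$ allows a previously trained model to be frozen while new pairs are trained.

\section{Exact Update Theorem}

\begin{definition}[Update]
An update at $\vx$ moves the parameters along the flow of $\pm\nabla_{\vec\theta}A(\vx)$ until $A(\vx)$ equals a given label. The components that belong to $F$ are multiplied by a relative learning rate $\eta\ge0$. The update is \emph{upward} if it increases $A(\vx)$.
\end{definition}

This is gradient flow on the absolute error at $\vx$, and the squared error traces the same curve. Equal learning rates correspond to $\eta=1$. The value $\eta=0$ freezes the additive part.

\begin{theorem}[Exact update theorem]\label{thm:update}
Every label is reached. For some real $\tau$, which is positive exactly when the update is upward, the update acts by
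\[
F(\vz)\mapsto F(\vz)+\eta\tau\,\alpha(\vx,\vz),\qquad
E_{k}(\vz)\mapsto E_{k}(\vz)\,\mu_{k}^{\alpha(\vx,\vz)},\qquad
\mu_{k}=\frac{1}{1-s_{k}\tau E_{k}(\vx)}>0 .
\]
\end{theorem}

\begin{proof}
Let $\tau$ be the signed time of the flow, multiplied by $\|\vphi(\vx)\|^{2}$. The chain rule gives
\[
\frac{d}{d\tau}F(\vz)=\eta\,\alpha(\vx,\vz),\qquad
\frac{d}{d\tau}\log E_{k}(\vz)=s_{k}E_{k}(\vx)\,\alpha(\vx,\vz).
\]
At $\vz=\vx$ the second equation reads $E_{k}'=s_{k}E_{k}^{2}$, which yields the multiplier $\mu_{k}$. At any other $\vz$ the logarithm moves $\alpha(\vx,\vz)$ times as fast. Finally, $A(\vx)$ is strictly increasing in $\tau$, and tends to $\pm\infty$ at the ends of the interval on which all $\mu_{k}$ are positive.
\end{proof}

Consider an upward update at $\vx$, and let $\Delta$ be the change in $A$. The \emph{share} of unit $k$ is $p_{k}=E_{k}(\vx)|\mu_{k}-1|$. The additive part is given the index zero, with $p_{0}=\eta\tau$, $\mu_{0}=1$ and $E_{0}=1$. The shares sum to $\Delta(\vx)$. A positive unit \emph{leads} at a point if no other positive unit is larger there. Three properties drive all the lower bounds.

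\begin{property}[Monotonicity]\label{p:mono}
During an upward update, $F$ and every term $s_{k}E_{k}$ are non-decreasing at every input.
\end{property}

\begin{property}[Leaders keep the lead]\label{p:lead}
A unit that leads at $\vx$ has the largest multiplier. After the update it still leads at every point where it led before.
\end{property}

\begin{property}[Spreading]\label{p:spread}
With the values of $E_{k}$ taken before the update,
\[
\Delta(\vz)\ \ge\ \frac{\nu(\vx,\vz)}{5}\sum_{k=0}^{2M}\frac{p_{k}}{\max(1,\mu_{k})}\,\frac{E_{k}(\vz)}{E_{k}(\vx)} .
\]
\end{property}

\begin{proof}
The first two properties follow from Theorem~\ref{thm:update} and $\alpha\ge0$. For the third, put $a=\nu/5\le\min(\alpha,1)$. If $\mu\ge1$, then $\mu^{\alpha}-1\ge a\log\mu\ge a(\mu-1)/\mu$. If $\mu\le1$, then $1-\mu^{\alpha}\ge1-\mu^{a}\ge a(1-\mu)$.
\end{proof}

\section{Methodology}

The protocol is the single-point version of the experiment in~\citep{atlas}. The initial function $A_{0}$ is the knowledge to be retained. A sequence of length $T$ consists of points $\vx_{1},\dots,\vx_{T}$ and signs $\sigma_{t}\in\{-1,1\}$. Update $t$ fits the label $A_{0}(\vx_{t})+\sigma_{t}$ at $\vx_{t}$, and no earlier data are presented. Write $D=A-A_{0}$ for the accumulated change.

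\begin{definition}[Off-target error]
The off-target error $\Off$ is the integral of the final $|D|$ over the points farther than $4\delta$, in the maximum norm, from every training point. The best guaranteed error is
\[
\mathcal{E}_{\eta}(M,T)=\inf_{\text{models with at most }M\text{ pairs}}\ \ \sup_{\text{sequences of length at most }T}\Off .
\]
\end{definition}

The distance $4\delta$ is the width of one basis function. The excluded boxes have total volume at most $T(8\delta)^{n}$, so
\begin{equation}\label{eq:off}
\clip{D}-T(8\delta)^{n}\ \le\ \Off\ \le\ \|D\|_{1}.
\end{equation}
The lower bounds hold for every model, however its parameters were obtained. The constructions work for every continuous $A_{0}$: they take $B=A_{0}$ and $F=0$, and add cancelling pairs.

\section{Results}

The proofs for this section are in Appendix~\ref{app}. The first result gives the best possible form of the estimate $\delta-\delta^{n}$ when all learning rates are equal.

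\begin{theorem}[Equal learning rates]\label{thm:one}
Let $\eta=1$, and perform one update with sign $+1$ at a uniformly random point. Every model with $M$ pairs satisfies
\[
\mathbb{E}[\Off]\ \ge\ \frac{\delta}{120M}-(8\delta)^{n}.
\]
If $\log_{2}M\le\min(n,\delta^{-2})$, then some model with at most $M$ pairs has $\mathbb{E}[\Off]\le66\,\delta/M$.
\end{theorem}

\begin{remark}
The obstacle is the additive part. It completes the update before any exponential can double, so no sharp bump can form. Freezing it changes the picture.
\end{remark}

\begin{theorem}[One small pair]\label{thm:upper}
Let $\eta=0$ and $1\le T\le\min\big(\frac{n}{100},\frac{1}{24\delta}\big)$. Initialise both units of a single pair to the constant $\delta^{n/(64T)}$. Then every sequence of length at most $T$ satisfies
\[
\Off\ \le\ \|D\|_{1}\ \le\ \delta^{\,n/(256T)} .
\]
\end{theorem}

\begin{remark}
The training points may repeat or share coordinates, and the signs may conflict. Sparsity and distal orthogonality are unaffected. For fixed $T$ and $\delta$, Theorem~\ref{thm:one} shows that equal learning rates would need exponentially many pairs to match this one pair.
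\end{remark}

One might expect that $M\ge T$ pairs would do far better, by spending a fresh unit on each point. No initialisation makes gradient flow behave in this way.

\begin{theorem}[Lower bound for every initialisation]\label{thm:lower}
Let $\delta\le10^{-3}$, $2000\le T\le n$ and $M\le\delta^{-n/2000}$. For every $\eta\ge0$ and every model with $M$ pairs, there is a sequence of length at most $T$, with all signs $+1$, such that
\[
\Off\ \ge\ \tfrac12\,\delta^{\,353\,n/T}M^{-125}.
\]
\end{theorem}

\begin{corollary}[Off-target law]\label{cor:law}
If $2000\le T\le\min\big(\frac{n}{100},\frac{1}{24\delta}\big)$ and $M\le\delta^{-n/2000}$, then
\[
\Big(\frac{\delta^{n/T}}{M}\Big)^{354}\ \le\ \inf_{\eta\ge0}\mathcal{E}_{\eta}(M,T)\ \le\ \mathcal{E}_{0}(M,T)\ \le\ \Big(\frac{\delta^{n/T}}{M}\Big)^{1/512}.
\]
\end{corollary}

\begin{remark}
Up to the constant in the exponent, one constant pair is as good as $\delta^{-n/T}$ pairs of any shape. At $T=n$ the bound of Theorem~\ref{thm:lower} is a fixed power of $\delta/M$, so the exponential gain in the dimension is gone.
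\end{remark}

A small mean error permits large errors on small sets. The last result shows that such errors are unavoidable, even on the corners $\{0,1\}^{n}$ of the domain. After updates with sign $+1$, the \emph{target} is $A_{0}+1$ at the trained corners and $A_{0}$ at all other corners.

\begin{theorem}[Two updates]\label{thm:two}
Suppose that $\varepsilon=\sqrt{2\log(8M)/n}\le1/10$. For every $\eta\ge0$ and every model with $M$ pairs, there is a sequence of at most two updates at corners, with signs $+1$, after which $A$ exceeds its target by at least $1-4\varepsilon$ at some corner.
\end{theorem}

\begin{remark}
The second update and the bound on $M$ are both needed. For one pair with constant initial value $c$ and $\eta=0$, one update at a corner changes every other corner by at most $c(1+1/c)^{1-1/n}+c$, which tends to zero with $c$. With $2^{n}$ pairs, the construction of Lemma~\ref{lem:partition} approaches a lookup table on the corners. The failure is not one of capacity, since two pairs can represent the desired change on the corners to any accuracy.
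\end{remark}

\section{Conclusion}

The off-target error of ATLAS can be reduced in two ways. Additional pairs reduce it polynomially. A small initialisation with a frozen additive part reduces it to $\delta^{\Theta(n/T)}$. Up to constants in the exponent, no choice of parameters does better than the better of these two methods. No choice controls the uniform error at subexponential width.

The constants in Corollary~\ref{cor:law} are large and have not been optimised, so it is a scaling law and not a numerical prediction for small models. The results concern gradient flow on single points, and the sequences in Theorems~\ref{thm:lower} and~\ref{thm:two} depend on the model. Random sequences, tasks on extended regions, and adaptive optimisers such as the one used in the experiments of~\citep{atlas} are not covered.

\begin{thebibliography}{99}
\bibitem{cheon} M.~Cheon. KAN-CL: Per-knot importance regularization for continual learning with Kolmogorov--Arnold networks. arXiv:2605.12306, 2026.
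\bibitem{chizat} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{doan} T.~Doan, M.~A. Bennani, B.~Mazoure, G.~Rabusseau and P.~Alquier. A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. \emph{AISTATS}, 2021.
\bibitem{evron} I.~Evron, E.~Moroshko, R.~Ward, N.~Srebro and D.~Soudry. How catastrophic can catastrophic forgetting be in linear regression? \emph{COLT}, 2022.
\bibitem{graldi} J.~Graldi, A.~Breccia, G.~Lanzillotta, T.~Hofmann and L.~Noci. The importance of being lazy: Scaling limits of continual learning. \emph{ICML}, 2025. arXiv:2506.16884.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{kearns} M.~Kearns and L.~Saul. Large deviation methods for approximate probabilistic inference. \emph{UAI}, 1998.
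\bibitem{mccloskey} M.~McCloskey and N.~J. Cohen. Catastrophic interference in connectionist networks: The sequential learning problem. \emph{Psychology of Learning and Motivation}, 24:109--165, 1989.
\bibitem{mirzadeh} S.~I. Mirzadeh et al. Wide neural networks forget less catastrophically. \emph{ICML}, 2022. arXiv:2110.11526.
\bibitem{rahman} M.~M. Rahman, G.~Wang, K.~Zhou, M.~Chen and F.~Yang. Catastrophic forgetting in Kolmogorov--Arnold networks. arXiv:2511.12828, 2025.
\bibitem{razin} N.~Razin, A.~Maman and N.~Cohen. Implicit regularization in tensor factorization. \emph{ICML}, 2021.
\bibitem{atlas} H.~van Deventer and A.~S. Bosman. ATLAS: Universal function approximator for memory retention. arXiv:2208.05388, 2022.
\bibitem{distal} H.~van Deventer and A.~S. Bosman. Distal interference: Exploring the limits of model-based continual learning. arXiv:2402.08255, 2024.
\bibitem{yarotsky} D.~Yarotsky, E.~Golikov and Y.~Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026.
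\end{thebibliography}

\appendix
\section{Analysis and mathematical proofs}\label{app}

Throughout, $L=\log(1/\delta)$. If $\vv{u}'-\vv{u}$ is a multiple of a non-zero vector $\vv{v}$, then Pythagoras' theorem gives
\begin{equation}\label{eq:proj}
\|\vv{u}'\|^{2}-\|\vv{u}\|^{2}=\frac{\langle\vv{u}',\vv{v}\rangle^{2}-\langle\vv{u},\vv{v}\rangle^{2}}{\|\vv{v}\|^{2}} .
\end{equation}
Two standard tail bounds are used~\citep{hoeffding}. Hoeffding's inequality states that an average of $n$ independent variables in $[0,b]$ falls $\varepsilon$ or more below its mean with probability at most $e^{-2n\varepsilon^{2}/b^{2}}$. The Chernoff bound states that a sum of independent indicators with mean at most $\lambda$ reaches $s\ge\lambda$ with probability at most $(e\lambda/s)^{s}$.

\subsection{Large pairs on a partition}

\begin{lemma}\label{lem:partition}
Divide the domain into boxes whose sides end at knots, and let $V$ be the sum of their squared volumes. For all $\eta\ge0$, $T\ge1$ and $\zeta>0$, there is a model with one pair per box such that:
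\begin{enumerate}
\item[(a)] every sequence of length at most $T$ has $\|D\|_{1}\le2\sqrt{TV}+\zeta$;
\item[(b)] one update at a uniformly random point has $\mathbb{E}\|D\|_{1}\le\zeta+\sum_{\text{boxes }P}\iint_{P\times P}\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a closed interval $I$ with knots as endpoints, let $u_{I}$ be the sum of those $S_{i}$ that vanish on $I$. It is zero on $I$ and positive on $[0,1]\setminus I$. For a box $P=I_{1}\times\dots\times I_{n}$ put
\[
e_{P}(\vz)=\exp\Big(-K\sum_{j}u_{I_{j}}(z_{j})\Big).
\]
Then $0<e_{P}\le1$ and $\sum_{P}e_{P}^{2}\ge1$, and $e_{P}$ tends to the indicator of $P$ as $K\to\infty$. Initialise both units of pair $P$ to $Re_{P}$.

Fix $K$ and let $R\to\infty$. The error terms below are uniform in $\vz$ and in the sequence. Suppose that before an update at $\vx$ each unit equals $Re_{P}\,(1+O(1/R))$. Then $D=O(1)$, so the required change $y$ at $\vx$ is $O(1)$. For $\tau=c/R^{2}$ with $c$ bounded, Theorem~\ref{thm:update} gives multipliers $1\pm c\,e_{P}(\vx)/R+O(R^{-2})$, and a change in $A(\vz)$ of
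\[
2c\,\alpha(\vx,\vz)\sum_{P}e_{P}(\vx)e_{P}(\vz)+O(1/R).
\]
Since $A(\vx)$ is monotone in $\tau$, the label is reached at $c=y/\big(2\sum_{P}e_{P}(\vx)^{2}\big)+O(1/R)$. The supposition therefore holds again after the update.

By induction, $D$ converges uniformly to $\langle\vv{w},\vec\Phi(\cdot)\rangle$, where $\vec\Phi(\vz)=(e_{P}(\vz)\vphi(\vz))_{P}$. The vector $\vv{w}=(\vv{w}_{P})_{P}$ starts at zero, and each update moves it along $\vec\Phi(\vx)$ until $\langle\vv{w},\vec\Phi(\vx)\rangle=\pm1$. Since $\|\vec\Phi\|^{2}\ge n/4$, identity~\eqref{eq:proj} gives $\|\vv{w}\|^{2}\le4T/n$. Hence
\[
\int|\langle\vv{w},\vec\Phi\rangle|\le\sqrt n\sum_{P}\|\vv{w}_{P}\|\int e_{P}\le2\sqrt{T}\Big(\sum_{P}\Big(\int e_{P}\Big)^{2}\Big)^{1/2},
\]
which tends to $2\sqrt{TV}$ as $K\to\infty$. After one update, the limit of $|D(\vz)|$ is
\[
\alpha(\vx,\vz)\,\frac{\sum_{P}e_{P}(\vx)e_{P}(\vz)}{\sum_{P}e_{P}(\vx)^{2}} .
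\]
As $K\to\infty$, the fraction stays bounded and tends almost everywhere to the indicator that $\vx$ and $\vz$ share a box. Choosing $K$ large, and then $R$ large, proves both claims.
\end{proof}

\subsection{Equal learning rates}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Here $p_{0}=\tau$ and the shares sum to one. For $k\ge1$, Theorem~\ref{thm:update} gives $\tau E_{k}(\vx)=|\mu_{k}-1|/\mu_{k}$. Therefore
\[
p_{k}=\tau\mu_{k}E_{k}(\vx)^{2},\qquad \frac{(\mu_{k}-1)^{2}}{\mu_{k}}=p_{0}p_{k}\le\frac14 .
\]
The second relation forces $1/2\le\mu_{k}\le2$. Put $\Gamma(\vx,\vz)=\sum_{k=0}^{2M}E_{k}(\vx)E_{k}(\vz)$. Summing the shares gives $\tau\ge1/(2\Gamma(\vx,\vx))$, and Property~\ref{p:spread} gives
\[
D(\vz)\ \ge\ \frac{\nu(\vx,\vz)}{5}\cdot\frac{\tau}{2}\,\Gamma(\vx,\vz)\ \ge\ \frac{\nu(\vx,\vz)}{20}\,\frac{\Gamma(\vx,\vz)}{\Gamma(\vx,\vx)} .
\]
Let $\vec\psi(\vx)$ be the vector $(E_{k}(\vx))_{k=0}^{2M}$, scaled to unit length. The number $\langle\vec\psi(\vx),\vec\psi(\vz)\rangle$ is at most one. It is also at most the larger of $\Gamma(\vx,\vz)/\Gamma(\vx,\vx)$ and $\Gamma(\vx,\vz)/\Gamma(\vz,\vz)$, being their geometric mean. Symmetrising in $\vx$ and $\vz$ yields
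\[
\mathbb{E}\clip{D}\ \ge\ \frac1{40}\iint\nu(\vx,\vz)\langle\vec\psi(\vx),\vec\psi(\vz)\rangle
=\frac1{40n}\sum_{j=1}^{n}\sum_{I}\Big\|\int_{x_{j}\in I}\vec\psi\,\Big\|^{2},
\]
where $I$ runs over the $1/\delta$ knot intervals. The entries of $\vec\psi$ are positive and sum to at least one. Each vector integral thus has entries that sum to at least $\delta$, and squared length at least $\delta^{2}/(2M+1)$. It follows that $\mathbb{E}\clip{D}\ge\delta/(120M)$, and~\eqref{eq:off} gives the lower bound.

For the construction, cut each of the first $h=\lfloor\log_{2}M\rfloor$ coordinates at the knot $(1-\delta)/2$. Then $V=((1+\delta^{2})/2)^{h}\le2e/M$, and all sides have length at least $1/3$. One has $\int\kappa(a,b)\,db\le\delta$ and $\alpha\le\frac4n\sum_{j}\kappa(x_{j},z_{j})$, so $\iint_{P\times P}\alpha\le12\delta|P|^{2}$. Since $24e<66$, Lemma~\ref{lem:partition}(b) completes the proof.
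\end{proof}

\subsection{One small pair}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\Lambda=nL/(64T)$. The hypotheses give $\Lambda\ge4$. Write the positive and negative units as
\[
E_{+}=\exp\big(-\Lambda+\langle\vv{u},\vphi\rangle\big),\qquad E_{-}=\exp\big(-\Lambda+\langle\vv{v},\vphi\rangle\big),
\]
with $\vv{u}=\vv{v}=0$ initially. Then $D=E_{+}-E_{-}$.

\emph{Step 1: the parameters stay small.} For an update at $\vx$, put $g=\langle\vv{u},\vphi(\vx)\rangle$ and $h=\langle\vv{v},\vphi(\vx)\rangle$. We claim that the update increases $g^{2}+h^{2}$ by at most $2\Lambda^{2}$.

By Theorem~\ref{thm:update}, the quantity $1/E_{+}(\vx)+1/E_{-}(\vx)$ is conserved. So $e^{-g}+e^{-h}=e^{-\omega}$ for a constant $\omega$. In terms of the gap $\xi=|g-h|$, the larger of $g$ and $h$ is $b(\xi)=\omega+\log(1+e^{\xi})$, and $g^{2}+h^{2}=\Psi(\xi):=b^{2}+(b-\xi)^{2}$. Differentiation gives
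\[
\tfrac12\Psi'=b\,(2b'-1)+\xi\,(1-b'),\qquad 0\le2b'-1\le b',\qquad0\le1-b'\le e^{-\xi}.
\]
Let $\xi_{0}$ and $\xi_{1}$ be the gaps before and after the update. Put $b_{1}=b(\xi_{1})$ and $\ell=b_{1}-\xi_{1}$. The update ends with $|D(\vx)|=1$, which means $e^{b_{1}}=e^{\ell}+e^{\Lambda}$. In particular $b_{1}>0$.

If $\xi_{1}\le\xi_{0}$, then $b>0$ on $[\xi_{1},\xi_{0}]$, so $\Psi(\xi_{1})\le\Psi(\xi_{0})$. Otherwise integrate $\Psi'\le2\max(b,0)\,b'+2\xi e^{-\xi}$ over $[\xi_{0},\xi_{1}]$. Since $b(\xi_{0})\ge\omega+\log2\ge\ell$, this gives
\[
\Psi(\xi_{1})-\Psi(\xi_{0})\le b_{1}^{2}-\max(\ell,0)^{2}+2 .
\]
If $\ell\le\Lambda$, then $b_{1}\le\Lambda+1$. If $\ell=\Lambda+y$ with $y>0$, then $b_{1}-\ell\le e^{-y}$, so $b_{1}^{2}-\ell^{2}\le e^{-y}(2\Lambda+2y+1)\le2\Lambda+2$. In both cases the increase is at most $(\Lambda+1)^{2}+2\le2\Lambda^{2}$, as claimed.

Both $\vv{u}$ and $\vv{v}$ move along $\vphi(\vx)$. After at most $T$ updates, identity~\eqref{eq:proj} therefore gives
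\[
\|\vv{u}\|^{2}+\|\vv{v}\|^{2}\le8T\Lambda^{2}/n .
\]
Each vector has at most $4nT$ non-zero entries, so its $\ell_{1}$ norm is at most $6T\Lambda$.

\emph{Step 2: small parameters give a small integral.} For $y\ge0$,
\begin{equation}\label{eq:ks}
\log\big(1+\delta(e^{y}-1)\big)\le\delta y+2y^{2}/L .
\end{equation}
This is a weak form of an inequality of Kearns and Saul~\citep{kearns}. For $y\ge L/2$, the left side is at most $y\le2y^{2}/L$. For $y\le L/2$, it is at most $\delta y+\delta e^{y}y^{2}/2$, and $\delta e^{y}\le e^{-L/2}\le2/L$.

Since the $S_{i}$ form a partition of unity, Jensen's inequality gives, for each $j$,
\[
\int_{0}^{1}\exp\Big(\sum_{i}u_{i,j}S_{i}(a)\Big)da\le1+\delta\sum_{i}\big(e^{|u_{i,j}|}-1\big)\le\prod_{i}\Big(1+\delta\big(e^{|u_{i,j}|}-1\big)\Big).
\]
Multiply over $j$, and apply~\eqref{eq:ks} and Step 1:
\[
\log\int E_{+}\le-\Lambda+6T\delta\Lambda+\frac{16T\Lambda^{2}}{nL}\le-\Lambda+\frac\Lambda4+\frac\Lambda4 .
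\]
The same bound holds for $E_{-}$. Finally, $\|D\|_{1}\le2e^{-\Lambda/2}\le e^{-\Lambda/4}=\delta^{n/(256T)}$.
\end{proof}

\subsection{Lower bound for every initialisation}

The proof has two parts. The first shows that if every update is harmless, then the leading unit is small on almost the whole domain. The second shows that $T$ updates can make a leading unit large on a set of volume $(\delta^{n/T}/M)^{O(1)}$, however small it was.

Fix the current parameters. The \emph{half-update} at $\vx$ is the update that raises $A(\vx)$ by $1/2$. Let $\Delta_{\vx}$ be the change it causes. Call $\vx$ \emph{dormant} if the value of the leader at $\vx$ is below $1/(4M)$ before the half-update, and at least $1/(4M)$ after it. Multipliers and shares are continuous in $\vx$, so the sets below are measurable.

\begin{lemma}\label{lem:dormant}
If a set $W$ of positive volume contains no dormant point, then some $\vx\in W$ has
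\[
\clip{\Delta_{\vx}}\ge\frac{\delta|W|}{540M^{3}} .
\]
\end{lemma}

\begin{proof}
Consider the half-update at $\vx\in W$. Suppose first that the leader starts at $1/(4M)$ or more. Its share is at most $1/2$, so every multiplier is at most $1+2M\le3M$. One of the $2M+1$ shares is at least $1/(6M)$.

Suppose next that the leader ends below $1/(4M)$. By Property~\ref{p:lead}, all positive units end below this value, so their shares total less than $1/4$. Then $F$ or a negative unit has a share of at least $1/(8M)$, and its multiplier is at most one.

In both cases some index $k$ has $p_{k}/\max(1,\mu_{k})\ge1/(18M^{2})$. A single index works on a subset $W'$ with $|W'|\ge|W|/(3M)$. For $\vx\in W'$, Property~\ref{p:spread} gives $\Delta_{\vx}(\vz)\ge\nu(\vx,\vz)/(90M^{2})$ whenever $E_{k}(\vz)\ge E_{k}(\vx)$. By the symmetry of $\nu$, and then by Cauchy--Schwarz over the knot intervals of each coordinate,
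\[
\int_{W'}\clip{\Delta_{\vx}}\,d\vx\ \ge\ \frac1{180M^{2}}\iint_{W'\times W'}\nu\ \ge\ \frac{\delta|W'|^{2}}{180M^{2}} .
\]
Some $\vx\in W'$ attains at least the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
N=\Big\lfloor\frac{T-1}{2}\Big\rfloor,\qquad
q=\Big\lceil\frac{168n}{T}+\frac{60\log(2M)}{L}\Big\rceil,\qquad
\varepsilon_{0}=\frac{\delta^{2q+1}}{10^{4}M^{5}} .
\]
The hypotheses give $2q\le n$ and $N\ge T/3$, so $Nq/(8n)\ge7$. Since $2^{120}\cdot10^{4}\le\delta^{-14}$ and $n/T\ge1$,
\[
\varepsilon_{0}\ \ge\ \delta^{353n/T}M^{-125}\ \ge\ \delta^{n/4}\ \ge\ 2T(8\delta)^{n}.
\]
By~\eqref{eq:off}, it suffices to find a sequence with $\clip{D}>\varepsilon_{0}$. Assume for a contradiction that $\clip{D}\le\varepsilon_{0}$ for all sequences of length at most $T$ with signs $+1$.

\emph{Step 1: almost all points stay good.} Consider the state after any sequence of at most $T-1$ upward updates with signs $+1$, so that $D\ge0$. Call $\vx$ \emph{good} if it is dormant and $D(\vx)\le1/2$. The set where $D>1/2$ has volume at most $2\varepsilon_{0}$.

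At a point with $D(\vx)\le1/2$, one more update with sign $+1$ is upward and passes through the half-update. By Property~\ref{p:mono}, it leaves $D\ge\Delta_{\vx}$ everywhere. So $\clip{\Delta_{\vx}}\le\varepsilon_{0}$, and Lemma~\ref{lem:dormant} gives
\begin{equation}\label{eq:bad}
|\{\vx:\ \vx\text{ is not good}\}|\ \le\ 2\varepsilon_{0}+540M^{3}\varepsilon_{0}/\delta\ \le\ 542M^{3}\varepsilon_{0}/\delta .
\end{equation}

\emph{Step 2: two coupled points with the same leader.} Initially, some positive unit $E_{*}$ leads on a set $\mathcal{C}$ of volume $\lambda\ge1/M$. Put $G=\log(4ME_{*})$, and let $G_{t}$ denote this function after $t$ updates. Split an input into blocks $(\vv{a},\vv{b},\vv{w})$ of $q$, $q$ and $n-2q$ coordinates. By Cauchy--Schwarz, the quadruples $(\vv{a},\vv{a}',\vv{b},\vv{w})$ for which both
\[
\vX=(\vv{a},\vv{b},\vv{w})\qquad\text{and}\qquad\vX'=(\vv{a}',\vv{b},\vv{w})
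\]
lie in $\mathcal{C}$ have volume at least $\lambda^{2}$.

Call $\vv{a}$ and $\vv{a}'$ \emph{close} if, in at least $q/12$ coordinates, the indices of their knot intervals differ by at most three. For fixed $\vv{a}$ and uniform $\vv{a}'$, each coordinate has this property with probability at most $7\delta$. By the Chernoff bound and $\delta\le10^{-3}$, the close $\vv{a}'$ have volume at most
\[
(84e\delta)^{q/12}\le\delta^{q/60}\le\frac1{2M}\le\frac\lambda2 .
\]
Discarding the close quadruples thus leaves volume at least $\lambda^{2}/2$. The remaining set is symmetric under exchange of $\vv{a}$ and $\vv{a}'$. Its part with
\begin{equation}\label{eq:order}
G_{0}(\vX')\le G_{0}(\vX)
\end{equation}
therefore has volume at least $1/(4M^{2})$.

Classify these quadruples by the knot intervals of the $3q$ coordinates of $\vv{a}$, $\vv{a}'$ and $\vv{b}$. One class has volume at least $\delta^{3q}/(4M^{2})$. Draw a quadruple uniformly from that class. Then $\vX$ and $\vX'$ are random points of $\mathcal{C}$, each with density at most $4M^{2}\delta^{-2q}$. By~\eqref{eq:bad}, in every state covered by Step 1,
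\begin{equation}\label{eq:prob}
\mathbb{P}(\vX\text{ is not good})<\tfrac14,\qquad\mathbb{P}(\vX'\text{ is not good})<\tfrac14 .
\end{equation}

\emph{Step 3: the training sequence.} The lower quartile of a random variable $Y$ is the least $u$ with $\mathbb{P}(Y\le u)\ge1/4$. It also satisfies $\mathbb{P}(Y\ge u)\ge3/4$.

For each of the first $N$ updates, choose a possible value of $\vX$ that is currently good, and at which $G$ is at most the current lower quartile of $G(\vX)$. Such a point exists by~\eqref{eq:prob}. Choose the next $N$ points in the same way from the values of $\vX'$. This defines a deterministic sequence of upward updates, and $\vX,\vX'$ now serve as random test points.

All training points lie in $\mathcal{C}$, so $E_{*}$ keeps the lead on $\mathcal{C}$ by Property~\ref{p:lead}. Hence $G<0$ at every good point of $\mathcal{C}$, and an update at such a point $\vx$ raises $G(\vx)$ to zero or more. Its multiplier therefore satisfies $\log\mu_{*}\ge-G(\vx)$.

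Let $-d$ be the lower quartile of $G_{N}(\vX)$, and let $-d'$ be that of $G_{2N}(\vX')$. Both $d$ and $d'$ are positive by~\eqref{eq:prob}. Quartiles do not decrease during training. So $\log\mu_{*}\ge d$ in each of the first $N$ updates, and $\log\mu_{*}\ge d'$ in each of the last $N$. An update at $\vx$ adds to $G(\vz)$ the amount
\[
\beta\sum_{j}\kappa(x_{j},z_{j}),\qquad\beta=\frac{\log\mu_{*}}{\|\vphi(\vx)\|^{2}}\ge\frac{3\log\mu_{*}}{2n}.
\]

\emph{Step 4: the first phase opens a gap.} In the first phase, the first block of the training point shares all its knot intervals with $\vv{a}$, and is not close to $\vv{a}'$. By Lemma~\ref{lem:spline}, each update increases $G(\vX)-G(\vX')$ by at least
\[
\beta\Big(\frac{5q}{36}-\frac23\cdot\frac{q}{12}\Big)=\frac{\beta q}{12}\ge\frac{qd}{8n}.
\]
Together with~\eqref{eq:order}, this gives
\begin{equation}\label{eq:gap}
G_{N}(\vX')\le G_{N}(\vX)-7d .
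\end{equation}

\emph{Step 5: the second phase causes an overshoot.} In the second phase, the second block of the training point shares all its knot intervals with $\vv{b}$. In each update, the last two blocks therefore add the same amount $c\ge5\beta q/36$ to $G(\vX)$ and to $G(\vX')$. The first block adds at most $2\beta q/3\le5c$ to $G(\vX')$, and a non-negative amount to $G(\vX)$. Also $c\ge qd'/(8n)$. Summing over the phase,
\begin{equation}\label{eq:gain}
G_{2N}(\vX)-G_{N}(\vX)\ \ge\ \max\Big(7d',\ \frac{G_{2N}(\vX')-G_{N}(\vX')}{6}\Big).
\end{equation}

With probability at least $1/2$, both $G_{N}(\vX)\ge-d$ and $G_{2N}(\vX')\ge-d'$. We claim that $G_{2N}(\vX)\ge0$ on this event. This is clear if $G_{N}(\vX)\ge0$, so assume $G_{N}(\vX)<0$. If $d'\ge d$, the first term in~\eqref{eq:gain} is at least $d$. If $d'<d$, then~\eqref{eq:gap} shows that the second term is at least $(7d-d')/6\ge d$. The claim follows in both cases.

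After $2N\le T-1$ updates, $\vX$ thus fails to be good with probability at least $1/2$. This contradicts~\eqref{eq:prob}.
\end{proof}

\subsection{Off-target law}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
The hypotheses imply those of Theorem~\ref{thm:lower}, whose bound only improves for models with fewer than $M$ pairs. Since $\delta^{n/T}\le1/2$, the lower bound follows.

If $M\le\delta^{-n/T}$, then Theorem~\ref{thm:upper} gives $\mathcal{E}_{0}\le\delta^{n/(256T)}\le(\delta^{n/T}/M)^{1/512}$.

If $M>\delta^{-n/T}$, then $1/\delta\le M^{1/100}$. Cut $\lfloor(\log M)/L\rfloor\le n$ coordinates at every knot. This gives at most $M$ boxes, with $V\le1/(\delta M)$. Lemma~\ref{lem:partition}(a) yields
\[
\mathcal{E}_{0}\le2\sqrt{TV}\le\frac{1}{\delta\sqrt M}\le M^{-1/4}\le\Big(\frac{\delta^{n/T}}{M}\Big)^{1/8}.\qedhere
\]
\end{proof}

\subsection{Two updates}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
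One has $\kappa(0,0)=\kappa(1,1)$ and $\kappa(0,1)=0$. So on the corners, $\alpha(\vx,\vz)$ is the fraction of coordinates in which $\vx$ and $\vz$ agree. Let $\vx^{j}$ be $\vx$ with coordinate $j$ flipped. Call a corner \emph{typical} if the initial model satisfies
\[
\frac1n\sum_{j=1}^{n}\min\Big(2,\frac{E_{k}(\vx^{j})}{E_{k}(\vx)}\Big)\ge1-\varepsilon\qquad\text{for all }k .
\]
The $j$th term depends only on $x_{j}$. Its mean over a uniform corner is at least one, because $\min(2,y)+\min(2,1/y)\ge2$ for $y>0$. By Hoeffding's inequality, each of the $2M$ units fails the condition with probability at most $e^{-n\varepsilon^{2}/2}=1/(8M)$. At least three quarters of the corners are therefore typical.

The \emph{solo update} at $\vx$ is the update with sign $+1$ from the initial model. Let $\tau_{\vx}$ be its time, let $v(\vx)$ be the initial value of the leader at $\vx$, and put $R=(4M/\varepsilon)^{16}$.

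\emph{Step 1: when one update suffices.} Let $a=1-1/n$. Concavity gives $|\mu^{a}-1|\ge a|\mu-1|\max(1,\mu)^{-1/n}$ for all $\mu>0$. So the solo update at a typical corner satisfies
\[
\frac1n\sum_{j}D(\vx^{j})\ \ge\ \Big(1-\frac1n\Big)(1-\varepsilon)\sum_{k=0}^{2M}p_{k}\max(1,\mu_{k})^{-1/n}.
\]
If the positive units have total share at most $\varepsilon$, the last sum is at least $1-\varepsilon$. If $v(\vx)\ge1/R$, then all multipliers are at most $2R$. The sum is then at least $1-2\varepsilon$, because
\[
\frac{\log(2R)}{n}\le8\varepsilon^{2}+4\varepsilon^{2}\log\frac1\varepsilon\le2\varepsilon .
\]
Since $1/n\le\varepsilon$, in either case some neighbour of $\vx$ has $D\ge1-4\varepsilon$, and the theorem holds.

We may now assume that at every typical corner $v(\vx)<1/R$, and that the positive units take a total share above $\varepsilon$ in the solo update. The leader then ends with a value between $\varepsilon/M$ and $2$. Its multiplier $\mu_{\vx}$, and the time $\tau_{\vx}=(1-1/\mu_{\vx})/v(\vx)$, satisfy
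\begin{equation}\label{eq:solo}
512\le\frac{\varepsilon R}{M}\le\mu_{\vx}\le\frac{2}{v(\vx)},\qquad\frac{7}{8v(\vx)}\le\tau_{\vx}\le\frac1{v(\vx)} .
\end{equation}

\emph{Step 2: choosing two corners.} Some positive unit leads on a set of typical corners that makes up at least $3/(4M)$ of all corners. A Hamming ball of radius $n/4$ contains a fraction at most $e^{-n/8}\le1/(8M)$ of the corners. So the set contains three corners with pairwise distances above $n/4$. The three distances sum to at most $2n$, since each coordinate contributes at most two. Hence two of these corners satisfy
\[
\tfrac13\le\alpha(\vx,\vy)=\alpha(\vy,\vx)\le\tfrac34 .
\]
Name them so that $v(\vx)\ge v(\vy)$.

\emph{Step 3: the second update overwrites the first.} Update at $\vx$. If now $D(\vy)\ge1$, the theorem holds. Otherwise update at $\vy$, which is an upward update. Just before it, the common leader has value $v'=v(\vy)\mu_{\vx}^{\alpha(\vx,\vy)}$ at $\vy$. By~\eqref{eq:solo},
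\[
8v(\vy)\le v'\le v(\vx)\big(2/v(\vx)\big)^{3/4}\le2R^{-1/4}.
\]
The time $\tau'$ of the second update is less than $1/v'\le1/(8v(\vy))$.

Compare the total changes at $\vy$ over both updates with the shares in the solo update at $\vy$. The additive part contributes
\[
\eta\big(\alpha(\vx,\vy)\,\tau_{\vx}+\tau'\big)\le\frac{\eta}{v(\vy)}\Big(\frac34+\frac18\Big)\le\eta\tau_{\vy},
\]
which is its solo share. A negative unit contributes less than its initial value $E_{k}(\vy)$, and its solo share is
\[
E_{k}(\vy)-\frac{E_{k}(\vy)}{1+\tau_{\vy}E_{k}(\vy)}\ge E_{k}(\vy)-\frac{1}{\tau_{\vy}}\ge E_{k}(\vy)-\frac2R .
\]
Together, $F$ and the negative units contribute at most $1-\varepsilon+2M/R\le1-\varepsilon/2$ to the final value $D(\vy)=1$. The positive units supply the rest. By Property~\ref{p:lead}, the common leader ends at $\vy$ with a value of at least $\varepsilon/(2M)$. Its multiplier in the second update is therefore
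\[
\mu'\ge\frac{\varepsilon R^{1/4}}{4M}=\Big(\frac{4M}{\varepsilon}\Big)^{3}.
\]
Before the second update, $A(\vx)$ equalled its target, and this unit had value at least $\varepsilon/M$ at $\vx$. By Theorem~\ref{thm:update} and Property~\ref{p:mono}, the second update raises $A(\vx)$ by at least
\[
\frac{\varepsilon}{M}\big((\mu')^{1/3}-1\big)\ge4-\frac\varepsilon M>1 .\qedhere
\]
\end{proof}

\end{document}
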